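# On the Backward Stability of Randomly Weighted Sample Average Approximation for Convex Problems, with Application to Importance Sampling on Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for sample average approximation (SAA) usually require moment or Lipschitz conditions, which are hard to check when SAA tunes an Esscher change of measure. We give a finite-sample guarantee that needs neither, provided the samples receive independent exponential weights. Consider any nonnegative, lower semicontinuous convex cost on a compact convex subset of $\mathbb R^d$, with finite optimal value. With probability $1-\delta$, the weighted solution from $n$ samples exactly solves the same problem under a distribution whose squared Hellinger distance from the true one is $O((d+\log(1/\delta))/n)$. The constant is absolute, the order $d/n$ is optimal, and the statement is false for equal weights. For any Lévy process and any payoff bounded by one, a suitable mixture of the tuned measure with the original one then has a root mean second moment at most $2\sqrt{d/n}$ above that of the best Esscher measure in the parameter set. This is minimax optimal up to a constant when $n\ge d\ge3$.

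*Keywords:* importance sampling; sample average approximation; Bayesian bootstrap; backward error; Lévy processes

## 1. Introduction

Path-dependent derivatives on Lévy processes are commonly priced by simulation, and importance sampling can greatly reduce the cost. Choosing the best measure in a parametric family is a stochastic optimization problem. It has been treated by stochastic approximation (Su and Fu [1], Kawai [2]), by SAA (Jourdain and Lelong [3]) and by large deviations (Genin and Tankov [4]). Jiang, Fu and Xu [5] applied SAA with Newton iteration to the Esscher family of a general Lévy process. Their root-$n$ rate is asymptotic, and requires the unknown optimum to lie in sets defined by fourth-moment conditions. It leaves open what a pilot run of a given size achieves, and what happens outside these sets.

The general theory of convex SAA has similar restrictions. The bounds of Carmon et al. [6] are for Lipschitz costs. Those of Liu and Tong [7] and Bartl and Mendelson [8] allow heavy tails under moment and regularity conditions. The feasibility bounds of Lam and Li [9] require a finite Vapnik–Chervonenkis dimension. Some restriction is necessary, since Feldman [10] showed that an SAA solution can fail at every sample size for bounded convex costs in the plane. The scenario approach (Calafiore and Campi [11], Campi and Garatti [12]) gives bounds that depend only on the dimension, but it concerns a known objective with sampled constraints.

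We prove a bound depending only on the dimension for arbitrary nonnegative, lower semicontinuous convex costs on a compact convex set, assuming a finite optimal value. The only change to SAA is to multiply each sample by an independent exponential weight. These are the Bayesian bootstrap weights of Rubin [13], used for inference by Newton and Raftery [14] and Jin et al. [15]. Our guarantee is a *backward error* bound: the output is exactly optimal for a distribution within Hellinger distance $O(\sqrt{d/n})$ of the true one.

This single statement gives four results for one procedure, with no tuning and no logarithmic factors in $n$:

- infeasibility of order $d/n$;
- an oracle inequality for truncated costs;
- a subgradient of size $O(\sqrt{d/n})$ at the output, for nonsmooth Lipschitz costs;
- an optimality gap of order $d/n$, for bounded costs under a Bernstein condition.

For bounded payoffs it also gives a minimax variance bound, and a computable variance certificate, for the defensive mixtures of Hesterberg [16].

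Three earlier ideas enter the proof. We use the change of variables behind objective perturbation in differential privacy (Chaudhuri et al. [17]). We measure the dependence of the output on a single sample, as in Bu et al. [18]. We obtain tail bounds by comparing sample sizes, as in Clarkson and Shor [19] and in [12]. The new ingredient is the leave-one-out inequality of Lemma 2.

Section 2 formulates the problem. Section 3 proves the main theorem, applies it to importance sampling, and establishes lower bounds. Section 4 gives conclusions.

## 2. Preliminaries

### 2.1. Lévy processes and importance sampling

Let $X=\{X_t,0\le t\le T\}$ be a $d$-dimensional Lévy process with law $P$, and let $F(X)$ be a Borel payoff with mean $V$. Given a probability density $L$ with respect to $P$, importance sampling draws a path from $L\,dP$ and returns $F/L$. Its second moment is

$$S(L)=\mathbb E_P[F^2/L],\qquad 0/0:=0.$$

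When $S(L)<\infty$, the estimator is unbiased with variance $S(L)-V^2$.

Write $\varphi_t(\lambda)=\log\mathbb E_Pe^{\langle\lambda,X_t\rangle}$, and let $C$ be a compact convex set on which $\varphi_T$ is finite. The Esscher densities are

$$L_\lambda=e^{\langle\lambda,X_T\rangle-\varphi_T(\lambda)},\qquad\lambda\in C.$$

The best parameter minimizes the expectation of

$$g(X,\lambda)=F(X)^2/L_\lambda(X).\tag{1}$$

This cost is nonnegative. It is convex and lower semicontinuous in $\lambda$, because $\varphi_T$ has these properties.

### 2.2. A general convex problem and its backward error

In the general problem, $X$ is a random element of a standard Borel space $\mathcal X$, with law $P$. For a probability measure $Q$ on $\mathcal X$, put

$$f_Q(\lambda)=\int g(x,\lambda)\,Q(dx),\qquad f=f_P,\qquad v^*=\min_{\lambda\in C}f(\lambda).$$

**Assumption A.** The set $C\subset\mathbb R^d$ is nonempty, compact and convex. The cost $g:\mathcal X\times C\to[0,\infty]$ is Borel, each $g(x,\cdot)$ is convex and lower semicontinuous, and $v^*<\infty$.

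Let $\lambda^*$ be a minimizer of $f$. We say that $\lambda$ *solves the problem under $Q$* if $f_Q(\lambda)=\min_Cf_Q<\infty$.

If $p,q$ are densities of $P,Q$ with respect to a common measure, define

$$a(P,Q)=\int\sqrt{pq},\qquad D(P,Q)=1-a(P,Q)^2.$$

The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ lies between $D$ and $2D$. With $\Delta=\sqrt p-a\sqrt q$, expansion and the Cauchy–Schwarz inequality give

$$\int\Delta^2=D,\qquad\int|p-q|\le2\sqrt D.\tag{2}$$

We shall use Prékopa's theorem [20]: integrating a jointly log-concave function over some of its variables gives a log-concave function of the others.

## 3. Main Results

### 3.1. The weighted SAA method

Let $X^1,\dots,X^n$ be i.i.d. with law $P$. Independently, let $w_1,\dots,w_n$ be i.i.d. exponential with mean one. Define

$$\hat P_n=\frac{\sum_iw_i\delta_{X^i}}{\sum_iw_i},\qquad\hat v_n=\min_{\lambda\in C}f_{\hat P_n}(\lambda),$$

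and let $\hat\lambda_n$ be the minimizer of least Euclidean norm. It is measurable after completing the probability space (Rockafellar and Wets [21, Chapter 14]), and we work with a Borel version.

We begin with an inequality on the orthant. All integrals in it are over nonnegative coordinates.

**Lemma 1.** *Let $Y:\mathbb R^n\to\mathbb R^d$ be affine, and let $\Pi$ be a polynomial of degree at most $d$ with nonnegative coefficients. Put*

$$\rho(w)=\Pi(w)\exp\Big(-\sum_jw_j-\tfrac12|Y(w)|^2\Big).$$

*Then, for all $u_1,\dots,u_n>0$,*

$$\sum_{i=1}^n\Big(u_i\int\rho\big|_{w_i=0}\,dw_{-i}+\frac1{u_i}\int w_i\rho\,dw\Big)\ge2(n-2d)\int\rho\,dw.$$

*Proof.* By linearity we may take $\Pi(w)=\prod_jw_j^{k_j}$ with $\sum_jk_j\le d$. Then $\rho$ is log-concave. Normalize it to a probability density, and compute covariances under this density. Let $U=|Y|^2/2$ and

$$c_i=\operatorname{Cov}(w_i,\partial_iU).$$

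We first bound the sum of the $c_i$. Since $Y$ is affine, $\sum_ic_i=\operatorname{tr}\operatorname{Cov}(Y)$. By Prékopa's theorem, the function

$$y\longmapsto\log\int\Pi(w)e^{-\sum_jw_j-|Y(w)-y|^2/2}\,dw$$

is concave. Its Hessian at zero is $\operatorname{Cov}(Y)-I$. Hence $\sum_ic_i\le d$.

Next, each $c_i$ is nonnegative. The marginal density of $w_i$ has the form

$$\pi_i(t)=t^{k_i}e^{-t-U_i(t)},$$

where $U_i$ is convex, again by Prékopa's theorem. Differentiation under the integral gives $U_i'(t)=\mathbb E[\partial_iU\mid w_i=t]$. Thus $c_i=\operatorname{Cov}(w_i,U_i'(w_i))\ge0$, because $U_i'$ is nondecreasing.

Now suppose $k_i=0$, and write $r_i=\pi_i(0)$ and $m_i=\mathbb Ew_i$. Integration by parts gives

$$-c_i=\int_0^\infty(t-m_i)\pi_i'(t)\,dt=m_ir_i-1.$$

In particular $c_i\le1$, and

$$u_ir_i+m_i/u_i\ge2\sqrt{1-c_i}\ge2(1-c_i).$$

At least $n-d$ indices have $k_i=0$, and their $c_i$ sum to at most $d$. Summing over these indices proves the lemma. ∎

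The next lemma compares the weighted solution with the solutions obtained by deleting one cost. Only the weights are random in it.

**Lemma 2.** *Let $n\ge2$, and let $g_1,\dots,g_n:C\to[0,\infty]$ be convex, lower semicontinuous and finite at a common point. Let $\Lambda$ and $\Lambda^{-i}$ be the least-norm minimizers of $\sum_jw_jg_j$ and $\sum_{j\ne i}w_jg_j$. For every Borel set $A$ and all Borel functions $u_i:\mathbb R^d\to(0,\infty)$,*

$$\sum_{i=1}^n\mathbb E\Big[1_A(\Lambda^{-i})\,u_i(\Lambda^{-i})+1_A(\Lambda)\frac{w_i}{u_i(\Lambda)}\Big]\ge2(n-2d)\Pr(\Lambda\in A).\tag{3}$$

*Proof.* Let $\nu$ and $\nu_i^-$ be the laws of $\Lambda$ and $\Lambda^{-i}$, and let $\nu_i^+(A)=\mathbb E[w_i1_A(\Lambda)]$. It suffices to prove the inequality between measures

$$\sum_i\big(u_i\nu_i^-+u_i^{-1}\nu_i^+\big)\ge2(n-2d)\,\nu\tag{4}$$

for constant $u_i>0$. Indeed, take densities with respect to a common measure. Outside one null set, (4) then holds pointwise for all rational $u_i$, and by continuity for all positive $u_i$. Substituting $u_i(\lambda)$ and integrating over $A$ gives (3).

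*A smooth problem.* Let $h_1,\dots,h_n$ be smooth convex functions on $\mathbb R^d$, let $\eta,\sigma>0$, and let $Z$ be an independent standard normal vector. For the moment, define $\Lambda$ as the minimizer over $\mathbb R^d$ of

$$\sum_jw_jh_j(\lambda)+\frac\eta2|\lambda|^2-\sigma\langle Z,\lambda\rangle,$$

and define $\Lambda^{-i}$ by setting $w_i=0$. The optimality condition is $Z=Y_\Lambda(w)$, where

$$Y_\lambda(w)=\sigma^{-1}\Big(\eta\lambda+\sum_jw_j\nabla h_j(\lambda)\Big).$$

For each $w\in[0,\infty)^n$, strong convexity makes $\lambda\mapsto Y_\lambda(w)$ a diffeomorphism of $\mathbb R^d$. The joint density of $(w,\Lambda)$ is therefore

$$\rho_\lambda(w)=(2\pi\sigma^2)^{-d/2}\det\Big(\eta I+\sum_jw_j\nabla^2h_j(\lambda)\Big)\,e^{-\sum_jw_j-|Y_\lambda(w)|^2/2}.$$

The determinant is a polynomial in $w$ of degree at most $d$. Its coefficients are nonnegative: write each matrix as a sum of positive semidefinite rank-one matrices and apply the Cauchy–Binet formula.

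The densities of $\nu$, $\nu_i^+$ and $\nu_i^-$ at $\lambda$ are, respectively,

$$\int\rho_\lambda\,dw,\qquad\int w_i\rho_\lambda\,dw,\qquad\int\rho_\lambda\big|_{w_i=0}\,dw_{-i}.$$

Since $Y_\lambda$ is affine in $w$, Lemma 1 proves (4) for the smooth problem.

*Passage to the limit.* Inequality (4) can be tested on bounded continuous nonnegative functions. By dominated convergence, it survives any limit in which $\Lambda$ and all $\Lambda^{-i}$ converge almost surely. We take three such limits.

First let $\sigma\downarrow0$. Each minimizer lies within $\sigma|Z|/\eta$ of its value at $\sigma=0$.

Second, define convex Lipschitz functions on $\mathbb R^d$ by

$$g_j^\ell(\lambda)=\min_{z\in C}\{g_j(z)+\ell|\lambda-z|\}.$$

As $\ell\to\infty$, they increase to $g_j$, extended by $+\infty$ outside $C$. Take for $h_j$ a mollification within uniform distance $1/\ell$ of $g_j^\ell$. Fix positive weights, let $\Lambda_\ell$ be the resulting minimizer, and put $\Phi=\sum_jw_jg_j+\eta|\cdot|^2/2$. For $\ell\ge\ell_0$,

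$$\sum_jw_jg_j^{\ell_0}(\Lambda_\ell)+\frac\eta2|\Lambda_\ell|^2\le\min\Phi+\frac2\ell\sum_jw_j.$$

Thus $\Lambda_\ell$ is bounded. Letting $\ell\to\infty$ and then $\ell_0\to\infty$ shows that every limit point is the unique minimizer of $\Phi$. The same argument applies with one term deleted.

Third, let $\eta\downarrow0$. The minimizer of $\Phi$ has norm at most that of the least-norm minimizer of $\sum_jw_jg_j$. Its limit points minimize that sum, so it converges to the least-norm minimizer. Again the same holds with one term deleted. ∎

**Theorem 1.** *Under Assumption A, the following hold for every $n\ge1$.*

*(i) The random probability measure $Q_n=\mathbb E[\hat P_n\mid\hat\lambda_n]$ has mean $P$. Almost surely, $\hat\lambda_n$ solves the problem under $Q_n$, and*

$$\mathbb E\,D(P,Q_n)\le\frac{4d}n.$$

*(ii) Let $0<\delta<1$. With probability at least $1-\delta$, there is a probability measure $Q$ under which $\hat\lambda_n$ solves the problem with optimal value $\hat v_n$, and*

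$$D(P,Q)\le\varepsilon_n:=\frac{12(d+1)+2\log(1/\delta)}n.$$

*Proof.* *Step 1: optimality.* Let $\mu_n$ be the law of $\hat\lambda_n$. Take a regular conditional distribution of the samples and weights given $\hat\lambda_n=\lambda$. Let $Q_{n,\lambda}$ be the mean of $\hat P_n$ under it, so that $Q_n=Q_{n,\hat\lambda_n}$.

For $\mu_n$-almost every $\lambda$, this conditional distribution is carried by weighted samples for which $\lambda$ minimizes $f_{\hat P_n}$. Averaging shows that $\lambda$ minimizes $f_{Q_{n,\lambda}}$. Also $\mathbb EQ_n=\mathbb E\hat P_n=P$, so

$$\mathbb Ef_{Q_n}(\hat\lambda_n)\le\mathbb Ef_{Q_n}(\lambda^*)=v^*<\infty.\tag{5}$$

Hence $\lambda$ solves the problem under $Q_{n,\lambda}$ outside a Borel $\mu_n$-null set $\mathcal N_n$.

*Step 2: comparison of consecutive sample sizes.* Put $a_n(\lambda)=a(P,Q_{n,\lambda})$. We claim that, for $n>2d$,

$$\Big(1-\frac{2d}n\Big)^2\mu_n(d\lambda)\le a_n(\lambda)^2\,\mu_{n-1}(d\lambda).\tag{6}$$

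Let $u(x,\lambda)$ be positive and Borel. Given the samples, apply Lemma 2 with $g_i=g(X^i,\cdot)$ and $u_i=u(X^i,\cdot)$. These costs are almost surely finite at $\lambda^*$.

The solution with sample $i$ deleted has law $\mu_{n-1}$ and is independent of $X^i$. The total weight has mean $n$ and is independent of the samples and the normalized weights, which determine $\hat\lambda_n$. Taking expectations in (3) and dividing by $n$ gives

$$\int_A\mathbb E_P[u(\cdot,\lambda)]\,\mu_{n-1}(d\lambda)+\int_A\mathbb E_{Q_{n,\lambda}}\Big[\frac1{u(\cdot,\lambda)}\Big]\mu_n(d\lambda)\ge2\Big(1-\frac{2d}n\Big)\mu_n(A).\tag{7}$$

Since $\mathcal X$ is standard Borel, $P$ and $Q_{n,\lambda}$ have densities $p,q\le2$ with respect to their average $R_\lambda$ that are jointly measurable in $(x,\lambda)$. For $t,\gamma>0$, take

$$u=t\sqrt{(q+\gamma)/(p+\gamma)}.$$

The two inner expectations in (7) are at most $t$ and $1/t$ times $\int\sqrt{(p+\gamma)(q+\gamma)}\,dR_\lambda$, respectively. Letting $\gamma\downarrow0$ yields

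$$a_n\,(t\mu_{n-1}+t^{-1}\mu_n)\ge2(1-2d/n)\,\mu_n.$$

Take densities with respect to $\mu_{n-1}+\mu_n$, take the infimum over rational $t>0$, and square. This proves (6).

From now on set $a_n=0$ on $\mathcal N_n$. Inequality (6) remains valid.

*Step 3: proof of (i).* The bound is trivial if $n\le2d$. Otherwise (6) gives

$$\int a_n^{-2}\,d\mu_n\le(1-2d/n)^{-2}.$$

By Jensen's inequality, $\int a_n^2\,d\mu_n\ge(1-2d/n)^2\ge1-4d/n$.

*Step 4: the tail bound.* We first prove (ii) without the assertion about the optimal value, and with the smaller radius

$$\varepsilon=\frac{12d+2\log(1/\delta)}n.$$

If $\varepsilon\ge1$, take $Q=\hat P_n$. Otherwise $n>12d$. Let

$$E=\{\lambda:a_j(\lambda)^2<1-\varepsilon\ \text{ for all } n/2<j\le n\}.$$

For these $j$ we have $2d/j<4d/n<1/3$. Since $(1-t)^{-2}\le e^{3t}$ on $[0,1/3]$, inequality (6) gives

$$\mu_j(E)\le e^{12d/n-\varepsilon}\mu_{j-1}(E)=\delta^{2/n}\mu_{j-1}(E).$$

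There are at least $n/2$ such $j$, so $\mu_n(E)\le\delta$. If $\lambda\notin E$, then $a_j(\lambda)^2\ge1-\varepsilon>0$ for one of them. In particular $\lambda\notin\mathcal N_j$, and $Q=Q_{j,\lambda}$ has the required properties.

*Step 5: the optimal value.* On the compact convex set $\{(z,t):0\le t\le1,\ z\in tC\}\subset\mathbb R^{d+1}$, define

$$\tilde g(x,z,t)=t\,g(x,z/t)+t\log t-t+1,$$

with value $1$ at the origin. The first term is a perspective function, and this cost satisfies Assumption A.

Suppose that the original optimal value under some law is $v<\infty$. The solutions of the new problem under that law are exactly $e^{-v}(\lambda,1)$, where $\lambda$ solves the original problem. If $v=\infty$, the only solution is the origin. In particular, the least-norm weighted solution of the new problem is $e^{-\hat v_n}(\hat\lambda_n,1)$. Applying Step 4 in dimension $d+1$ proves (ii). ∎

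**Remark 1.** If $P$ has no atoms, then $D(P,\hat P_n)=1$ for every $n$, so the empirical measure itself cannot serve as $Q$. Part (i) says that the optimizer retains little information about a typical sample. By (2), every Borel $h:\mathcal X\times C\to[0,1]$ satisfies

$$\Big|\mathbb E\int h(x,\hat\lambda_n)\,(\hat P_n-P)(dx)\Big|\le2\sqrt{d/n},$$

whether or not $h$ is convex or related to $g$.

The next proposition converts a backward error into the usual measures of solution quality.

**Proposition 1.** *Under Assumption A, suppose that $\lambda$ solves the problem under $Q$, and put $D=D(P,Q)$.*

*(a) $P\{g(X,\lambda)=\infty\}\le D$.*

*(b) For every $M>0$, with the fraction read as $M$ when $g=\infty$,*

$$\mathbb E_P\Big[\frac{g(X,\lambda)}{1+g(X,\lambda)/M}\Big]\le f_Q(\lambda)+MD.$$

*(c) If every $g(x,\cdot)$ is finite and $G$-Lipschitz in some norm, then $f$, extended by $+\infty$ outside $C$, has a subgradient at $\lambda$ of dual norm at most $2G\sqrt D$.*

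*(d) If $\zeta=g(\cdot,\lambda)-g(\cdot,\lambda^*)$ satisfies $|\zeta|\le b$ everywhere and the Bernstein condition $\mathbb E_P\zeta^2\le K\mathbb E_P\zeta$, then $f(\lambda)-v^*\le(4K+2b)D$.*

*Proof.* Write $g=g(\cdot,\lambda)$. On $\{g=\infty\}$ we have $q=0$ and $\Delta^2=p$ almost everywhere, so (2) gives (a).

Where $0<g<\infty$, the Cauchy–Schwarz inequality gives

$$p\le(\sqrt q+|\Delta|)^2\le(gq+M\Delta^2)(1/g+1/M).$$

Hence $pg/(1+g/M)\le gq+M\Delta^2$. This also holds where $g$ is zero or infinite, and integration gives (b).

For (c), let $\lambda'\in C$. The function $g(\cdot,\lambda')-g(\cdot,\lambda)$ has nonnegative $Q$-mean and is bounded in absolute value by $G\|\lambda'-\lambda\|$. By (2),

$$f(\lambda')\ge f(\lambda)-2G\sqrt D\,\|\lambda'-\lambda\|.$$

So $\lambda$ minimizes $f+2G\sqrt D\,\|\cdot-\lambda\|$, and the subdifferential sum rule gives (c).

For (d), use $\mathbb E_Q\zeta\le0$ and $p-a^2q=2\Delta\sqrt p-\Delta^2$. Then

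$$\mathbb E_P\zeta\le\int\zeta\,(p-a^2q)\le2\sqrt{D\,\mathbb E_P\zeta^2}+bD\le\tfrac12\mathbb E_P\zeta+(2K+b)D.\qquad∎$$

**Remark 2.** Theorem 1 and Proposition 1 give the four results listed in the introduction, provided that in (d) the conditions hold for all $\lambda\in C$. For example, by (5), the expected truncated cost in (b) is at most $v^*+4Md/n$ for every $M$. The expected norm in (c) is at most $4G\sqrt{d/n}$. That subgradient belongs to the true, possibly nonsmooth, objective at the output point itself; see Areces et al. [22] for recent work on stationarity in stochastic convex problems. The procedure does not use $M$, $G$, $K$, $b$ or the norm in (c).

### 3.2. Algorithm for the weighted SAA method and importance sampling

We return to the cost (1). The argument allows any jointly Borel family of positive probability densities $\{L_\lambda,\lambda\in C\}$ such that $1/L_\lambda(x)$ is convex and lower semicontinuous in $\lambda$. Call such a family *admissible*. For $0<\alpha<1$, define the defensive mixture

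$$\bar L_\alpha=(1-\alpha)L_{\hat\lambda_n}+\alpha.$$

**Theorem 2.** *Let an admissible family be indexed by a compact convex set $C\subset\mathbb R^d$, with $v^*=\min_CS(L_\lambda)<\infty$. Fix $B>0$, and put $\tau_B=\mathbb E_P(F^2-B^2)_+$. For each $\alpha\in(0,1)$,*

$$\mathbb E\,S(\bar L_\alpha)\le\frac{v^*}{1-\alpha}+\frac{4B^2d/n+\tau_B}\alpha.\tag{8}$$

*With probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1)$,*

$$S(\bar L_\alpha)\le\frac{\hat v_n}{1-\alpha}+\frac{B^2\varepsilon_n+\tau_B}\alpha.\tag{9}$$

*Proof.* Let $Q$ be any probability measure. Since $\sqrt p\le\sqrt q+\Delta_+$, the Cauchy–Schwarz inequality gives

$$\frac p{(1-\alpha)L_\lambda+\alpha}\le\frac q{(1-\alpha)L_\lambda}+\frac{\Delta_+^2}\alpha.$$

Also $\Delta_+^2\le p$, so $\int F^2\Delta_+^2\le B^2D(P,Q)+\tau_B$. Multiplying the display by $F^2$ and integrating at $\lambda=\hat\lambda_n$ yields

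$$S(\bar L_\alpha)\le\frac{f_Q(\hat\lambda_n)}{1-\alpha}+\frac{B^2D(P,Q)+\tau_B}\alpha.$$

Theorem 1(i) and (5) give (8), and Theorem 1(ii) gives (9). ∎

If $|F|\le1$ and $v^*\le s^2$ with $s>0$, take $B=1$ and $\alpha=2\sqrt{d/n}\,/\,(s+2\sqrt{d/n})$ in (8). This gives

$$\sqrt{\mathbb E\,S(\bar L_\alpha)}\le s+2\sqrt{d/n}.\tag{10}$$

When no bound on $v^*$ is known, (9) lets the pilot run choose $\alpha$.

---

**Algorithm 1** Weighted SAA and pricing for a payoff with $|F|\le B$

**Input:** pilot size $n$; pricing size $N$; parameter set $C$; bound $B$; level $\delta$.

1. Simulate $n$ paths under $P$, evaluate their payoffs, and draw $n$ exponential weights.
2. Compute $\hat\lambda_n$ and $\hat v_n$ with a convex solver.
3. Set $\alpha=B\sqrt{\varepsilon_n}\,/\,(\sqrt{\hat v_n}+B\sqrt{\varepsilon_n})$.
4. Simulate $N$ new paths independently, each under $P$ with probability $\alpha$ and under $L_{\hat\lambda_n}dP$ otherwise.

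**Output:** the average $\hat V$ of $F/\bar L_\alpha$ over the new paths.

---

Given the pilot run, $\hat V$ is unbiased. With probability at least $1-\delta$, its conditional variance is at most

$$\frac{\big(\sqrt{\hat v_n}+B\sqrt{\varepsilon_n}\big)^2-V^2}N.$$

If $\hat v_n=0$, this follows from (9) by letting $\alpha\uparrow1$. Dropping $V^2$ gives a computable certificate, and $\mathbb E\hat v_n\le v^*$. For Esscher densities, the gradient and Hessian needed for Newton iteration in Step 2 are the sums in [5] with the weights inserted.

**Remark 3.** (i) For Esscher densities, Theorem 2 needs no moment of $g$ beyond $v^*<\infty$. The optimum may lie on the boundary of $C$, and the size of $C$ does not enter the remainder.

(ii) If $|F|\le BL_{\lambda_0}$, apply the theorem under $L_{\lambda_0}dP$ to the payoff $F/L_{\lambda_0}$ and the densities $L_\lambda/L_{\lambda_0}$. Then $v^*$ is unchanged and $\tau_B=0$. This covers a European call in an exponential Lévy model with finite forward price, even if crude Monte Carlo has infinite variance.

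(iii) State-dependent Esscher transforms are admissible. On a time grid, take

$$\log L_\lambda=\sum_k\big[\langle\Psi_k\lambda,X_{t_k}-X_{t_{k-1}}\rangle-\varphi_{t_k-t_{k-1}}(\Psi_k\lambda)\big],$$

where the matrix $\Psi_k$ is any Borel function of the path up to $t_{k-1}$ that keeps the cumulants finite on $C$. Here $d$ is the number of parameters, whatever the number of dates or assets.

(iv) The theorems concern exact minimizers. If $|F|\le B$ and the solver stops at $\lambda'$, then for a given $\alpha$ the second moment changes by at most $B^2\alpha^{-2}\mathbb E_P|L_{\lambda'}-L_{\hat\lambda_n}|$.

### 3.3. Sharpness of the bounds

We first show that Theorem 1 fails for equal weights and that its order cannot be improved. The first example adapts the planar construction of Feldman [10].

**Proposition 2.** *(a) For every $n$ there is a problem in dimension two, satisfying Assumption A, whose equally weighted SAA solution is always unique and solves the problem under no $Q$ with $D(P,Q)<1/2$.*

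*(b) Let $d\le2n$. For every procedure based on $n$ samples, there is a problem satisfying Assumption A on which the expected infeasibility probability of its output is at least $d/(8n)$. By Proposition 1(a), the same lower bound holds for the expected backward error.*

*Proof.* (a) Let $C$ be the unit disk, and let $X$ be uniform on $\{1,\dots,2n\}$. Put $z_j=(1,t_j)$, where the $t_j\in(0,1)$ are linearly independent over the rationals. For each possible vector $k$ of sample counts, let $\lambda_k$ be the unit vector in the direction $\sum_jk_jz_j$. These vectors are distinct.

Set $g(j,\lambda)=2-\langle z_j,\lambda\rangle$ on the convex hull of $\{0\}\cup\{\lambda_k:k_j>0\}$, and $g(j,\lambda)=\infty$ elsewhere. If the counts are $k$, then $\lambda_k$ is feasible for every sample and is the unique SAA solution. Since $\lambda_k$ is an extreme point of the disk, $g(j,\lambda_k)=\infty$ for every unseen $j$. At least half of the indices are unseen, so Proposition 1(a) applies.

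(b) Let $C=[0,1]^d$, and draw $\omega$ uniformly from $\{0,1\}^d$. For each $j\le d$, a scenario of probability $1/(2n)$ has cost zero if $\lambda_j=\omega_j$ and infinite cost otherwise. The remaining scenario has cost zero. Scenario $j$ is unseen with probability at least $1/2$. In that case the output violates it with conditional probability at least $1/2$. Summing over $j$ proves the bound on average over $\omega$, and hence for some $\omega$. ∎

The remainder in (10) is also optimal for Esscher families. This holds even against procedures that choose their pilot paths adaptively and may return any sampling density.

**Theorem 3.** *Let $n\ge d\ge3$ and $d/n\le s\le1/e$. There are a $d$-dimensional compound Poisson process, a compact convex set $C$ of Esscher parameters, and finitely many payoffs $0\le F\le1$, each with $v^*\le s^2$, with the following property. Any procedure that evaluates the unknown payoff on $n$ paths and returns a probability density $L$ satisfies, for at least one of these payoffs,*

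$$\sqrt{\mathbb E\,S(L)}\ge s+10^{-3}\sqrt{d/n}.$$

*Proof.* Put

$$k=\lfloor(d-1)/2\rfloor\ge d/4,\qquad r=512\lceil n/d\rceil,\qquad b=es-2/r\in[1/r,1].$$

Let $T=1$. The process has no drift and has jump types $j=1,\dots,kr$. Type $j$ has rate $1/(kr)$ and size $z_j=(1,j,\dots,j^{d-1})$. Divide the types into $k$ blocks of size $r$, and let $J$ contain one marked type from each block. Let $F_J$ equal $b$ if there is no jump, $1$ if there is exactly one jump and its type is in $J$, and $0$ otherwise.

We first bound $v^*$. Since $2k\le d-1$, for each $R>0$ there is a $\lambda$ with

$$\langle\lambda,z_j\rangle=-\log b-R\prod_{i\in J}(j-i)^2\quad\text{for all }j.$$

Put $t=1/(rb)\le1$. As $R\to\infty$ we have $\varphi_1(\lambda)\to t-1$, and so

$$S(L_\lambda)=e^{\varphi_1(\lambda)-1}(b^2+b/r)\longrightarrow e^{-2}b^2e^t(1+t)<e^{-2}b^2(1+2t)^2=s^2.$$

Thus $v^*\le s^2$ for every $J$ if $C$ is a sufficiently large ball.

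Now choose the marks independently and uniformly. One payoff evaluation reveals at most whether one type is marked. In each block, the mark is among the first $r/2$ distinct types tested with probability at most $1/2$. To see this, fix the other marks and the procedure's randomness: the order of testing is then fixed until this mark is found.

At most $2n/r\le k/4$ blocks receive more than $r/2$ tests. Hence, in expectation, at least $k/4$ blocks end with an undiscovered mark and with $m\ge r/2$ untested types. Given the record of the procedure, such a mark is uniform on these $m$ types.

Let $\bar F^2$ be the conditional mean of $F_J^2$ given the record. Each such block contributes $e^{-1}\sqrt m/(kr)$ to $\mathbb E_P\bar F$, and the path without jumps contributes $e^{-1}b$. By the Cauchy–Schwarz inequality, the conditional mean of $S(L)$ satisfies

$$\mathbb E_P[\bar F^2/L]\ge(\mathbb E_P\bar F)^2.$$

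Averaging over the record and using Jensen's inequality, we obtain

$$\sqrt{\mathbb E\,S(L)}\ge\frac1e\Big(b+\frac1{4\sqrt{2r}}\Big)=s+\frac1e\Big(\frac1{4\sqrt{2r}}-\frac2r\Big)\ge s+\frac1{8e\sqrt{2r}},$$

where the last step uses $r\ge512$. Since $r\le1024\,n/d$, the last term exceeds $10^{-3}\sqrt{d/n}$. The expectation includes the choice of $J$, so the bound holds for some fixed $J$. ∎

## 4. Conclusion

Under Assumption A, exponential weights make SAA backward stable at the optimal order $d/n$, while equal weights admit no such guarantee. For bounded payoffs on Lévy processes, this replaces asymptotic results under moment conditions by an explicit minimax variance bound and a certificate computed from the pilot run.

Two limitations remain. In smooth regular problems, the usual bootstrap asymptotics [15] show that the weights double the asymptotic covariance of the solution. Also, for very rare payoffs the remainder in (10) dominates until the pilot run is large. Theorem 3 shows that avoiding this requires further assumptions on the payoff or the process.
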